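# The Complexity of Exact Topological Compliance: Two Bars and Three Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph with prescribed degrees can be found in polynomial time. We determine how much topology can be prescribed in addition before the task becomes NP-hard. Realizing a persistence diagram of the degree filtration is polynomial when the diagram has one bar in dimension zero, and NP-complete when it has two. We then keep only the degrees and the Betti numbers of the graph. This problem is NP-complete for every fixed number of components $\beta_0\ge3$. The case $\beta_0=2$ is the classical problem of recognizing forcibly connected degree sequences, and we solve it in time $2^{2^{O(\sqrt{\log n})}}$. Under the Exponential Time Hypothesis, three components is therefore the exact threshold for NP-hardness, and a question of Wang has a negative answer.

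## 1 Introduction

Ji, Roy and Garg [1] ask for generators whose output has a prescribed persistence diagram (PD) exactly. For the degree filtration they give a local sampler and a constraint program. Both are sound and complete, but the sampler can reach dead ends and the solver can time out. They note that constraint solving is NP-hard in general. This leaves open whether their own problem is hard, or whether a better generator could always succeed quickly.

**Which constraint is responsible?** A degree-based PD fixes the degrees, and it fixes the components and cycles at every stage. Degrees alone are easy: their realizations can even be sampled uniformly in expected polynomial time [2]. The least topology one can add is the pair of Betti numbers of the final graph. Since $\beta_1=|E|-|V|+\beta_0$, this leads to the question: *does a given degree sequence have a realization with exactly $c$ components?*

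**An older problem.** The case $c=1$ is classical [3]. A sequence with no disconnected realization is called *forcibly connected* [4]. Sufficient conditions are known [5], but the available test is an exhaustive search, due to Wang [6]. He asked whether the property is coNP-hard.

**Table 1.** Overview of the results.

| Prescribed data | Complexity | Statement |
|---|---|---|
| Degree-based PD, one bar | polynomial | Theorem 3.1 |
| Degree-based PD, two bars | NP-complete | Theorem 3.2 |
| Degrees and $\beta_0=c$, for fixed $c\ge3$ | NP-complete | Theorem 4.1 |
| Degrees and $\beta_0=2$ | time $2^{2^{O(\sqrt{\log n})}}$ | Theorem 5.1 |

**Contributions.**

**(1) Persistence diagrams (Section 3).** We locate the exact number of bars at which the problem of [1] becomes NP-hard.

**(2) Three components (Section 4).** We prove hardness with no filtration at all, for each fixed $c\ge3$. We know of no earlier hardness result for any fixed $c$.

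**(3) Two components (Section 5).** We recognize forcibly connected sequences in time $2^{n^{o(1)}}$. We do not decide whether polynomial time is possible.

**Related Works.** The closest work to Theorem 5.1 is a recent strongly subexponential algorithm for a sister problem, deciding whether a degree sequence has a bipartite realization [7]. We use none of its results.

Several of our tools are known. Theorem 3.1 uses balanced realizations of joint degree matrices [8, 9]. The chain graphs of Section 4 are compositions in the sense of Tyshkevich [10]. Sending information repeatedly around a cycle of monotone blocks is in the spirit of hardness proofs for permutation pattern matching [11]. Section 5 uses Baker-style layering [12] and the equal-sum lemma of Lambert [13], also known as Putnam problem 1993 A4. That lemma and [11] are cited in [7] as well.

## 2 Background and Preliminaries

Graphs are finite and simple, and logarithms have base 2. A multiset is *graphic* if it is the multiset of degrees of a graph. We write $d(S)$ for the degree sum of a vertex set $S$.

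**Definition 2.1.** Let $G_k$ be the subgraph of $G$ induced by the vertices of degree at most $k$ in $G$. The **degree-based PD** of $G$ is the pair $(\mathcal P_0,\mathcal P_1)$ of persistence diagrams of this filtration. As in [1], pairs $(k,k)$ are kept. A **bar** is a pair $(b,d)\in\mathcal P_0$ with $b<d$.

**Remark 2.2.** The births in $\mathcal P_0$ are the degrees. By Euler's formula, the PD is therefore equivalent to three pieces of data: the degrees, the numbers $e_k=|E(G_k)|$, and the bars. These also determine the number $d(V(G_k))-2e_k$ of edges leaving $G_k$. The infinite bars are born at the minimum degrees of the components of $G$.

**Lemma 2.3.** If $S,T$ are disjoint vertex sets in a graph on $N$ vertices, then
$$d(S)-d(T)\le |S|\,(N-1-|T|).$$
Equality holds exactly when each vertex of $S$ is adjacent to every other vertex outside $T$, and all neighbours of $T$ lie in $S$. We then call $(S,T)$ **tight**.

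This holds because the edges between $S$ and $T$ cancel on the left. We also use three standard results.

- **Erdős–Gallai [14].** Nonnegative integers $x_1\ge\dots\ge x_N$ are graphic if and only if their sum is even and $\sum_{i\le k}x_i\le k(k-1)+\sum_{i>k}\min(x_i,k)$ for $1\le k\le N$.
- **Gale–Ryser [15].** Nonnegative degrees on two sides $V_1,V_2$ with equal sums have a bipartite realization if and only if $d(S)-d(T)\le|S|(|V_2|-|T|)$ for all $S\subseteq V_1$ and $T\subseteq V_2$.
- **Positive 1-in-3 SAT is NP-complete [16].** Each clause consists of three distinct unnegated variables, and exactly one of them must be true.

The Exponential Time Hypothesis (ETH) [17] implies that 3-SAT on $n$ variables has no $2^{o(n)}$ algorithm. All our realization problems lie in NP, with the graph as certificate.

## 3 Prescribing the Persistence Diagram

**Theorem 3.1.** Given a PD with one bar, one can construct in polynomial time a graph with this degree-based PD, or decide that none exists.

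> **Theorem 3.2.** Deciding whether a PD is the degree-based PD of a graph is NP-complete, even if it has exactly two bars.

The hardness comes from vertices whose degree is unique. For such a vertex, the PD fixes the numbers of lower and higher neighbours separately. Placing it in one of two components then affects two independent systems of equations. Both proofs are in Appendix B.

The experiments in [1] identify the largest number of simultaneously living components as the main source of cost. In our hard instances that number is 2. The promise of a hidden graph does not help either, since a generator can be run with a time limit and its output checked.

**Corollary 3.3.** Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm realizes every realizable two-bar PD with inverse polynomial probability.

## 4 Prescribing Three or More Components

> **Theorem 4.1.** For every fixed $c\ge3$, deciding whether a degree sequence has a realization with exactly $c$ components is NP-complete. The same holds for at least $c$ components.

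The theorem follows from Lemma 4.2 and Propositions 4.4 and 4.5, which are proved in Appendix C. All numbers in this section are written in unary.

### 4.1 Window Sums

An instance of **Window** consists of integers $L\ge1$, $w_1,\dots,w_r$ and $s_1,\dots,s_m$, where $r\ge2$, $m=r+L$ and $s_m=0$. For $x\in\{0,1\}^r$ and any integer $j$, put
$$\sigma_j=\sum_{1\le i\le\min(j,r)}w_ix_i .$$
The question is whether some $x$ satisfies
$$\sigma_r=0,\qquad \sigma_j-\sigma_{j-L}\le s_j\quad(1\le j\le m).$$

**Lemma 4.2.** Window is NP-hard.

### 4.2 Three Bins

An instance of **$c$-Bins** consists of a multiset of nonnegative *values* and $c$ bins. Bin $X$ has a size $N_X\ge0$ and a shift $\tau_X\ge0$, and the sizes add up to the number of values. We must place $N_X$ values in each bin $X$ so that they are graphic after $\tau_X$ is subtracted from each.

A **chain graph** has *blocks* $(S_1,T_1),\dots,(S_q,T_q)$, all sets of even size, and a set of *fillers*. Its edges are as follows.

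- The fillers and the sets $S_j$ are the *high* vertices, and they form a clique.
- The sets $T_j$ are the *low* vertices. The set $T_j$ is completely joined to $S_i$ for every $i<j$.
- Each vertex of $S_j$ is adjacent to half of $T_j$, and each vertex of $T_j$ to half of $S_j$.

Every pair $(S_1\cup\dots\cup S_j,\ T_1\cup\dots\cup T_j)$ is tight, and so is the pair of all high and all low vertices. For integer *offsets* $\varepsilon$ on the vertices of the blocks, put
$$\eta_j=\sum_{i\le j}\bigl(\varepsilon(T_i)-\varepsilon(S_i)\bigr).$$

**Lemma 4.3.** Suppose $\sum|\varepsilon|\le E$, and all sets $S_j,T_j$ have at least $6E$ vertices. If all $\eta_j\ge0$ and $\eta_q=0$, then the degrees of the chain graph plus the offsets are graphic.

We now build a 3-Bins instance from a Window instance. Its elements lie in *clusters*, which have the following nominal values:
$$J_j:\ (j-\tfrac12)a,\qquad I_j:\ z'+(m-j+\tfrac12)a\qquad(1\le j\le m),$$
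$$J'_j:\ ma+(j+\tfrac12)b,\qquad I'_j:\ z+(r-j+\tfrac12)b\qquad(0\le j\le r),$$
$$F:\ z,\qquad F':\ z'=z+(r+1)b .$$

**The template.** The sizes of the clusters and bins are defined by three chain graphs. The graph of bin $X$ has $\ell_X$ low vertices, and enough fillers to have $z_X+1-\tau_X$ high vertices. Its number of vertices is $N_X$.

| $X$ | $\tau_X$ | Blocks in order (high; low) | Fillers | $z_X$ | $\ell_X$ |
|---|---|---|---|---|---|
| $P$ | $ma+b$ | ($b$ from $I_{L+j}$; $a$ from $J'_j$), $1\le j\le r$ | $F'$ | $z'$ | $ra$ |
| $Q$ | $0$ | ($a$ from $I_j$; $a$ from $J_j$), $1\le j\le m$, then ($b$ from $I'_j$; $b$ from $J'_j$), $0\le j\le r$ | $F$ | $z$ | $ma+(r+1)b$ |
| $R$ | $0$ | ($a$ from $I'_j$; $b$ from $J_j$), $1\le j\le r$ | $F$ | $z$ | $rb$ |

We call the two kinds of blocks of $Q$ *small* and *large*. In each graph, degree plus $\tau_X$ equals nominal value. Bin $X$ can hold only values in $[\tau_X,\ z_X+\ell_X]$.

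**The offsets.** Let $W$ be the maximum of 1 and all $|w_i|,|s_j|$. Put $p=14mW$, $s_0=0$, and $w_j=0$ for $j>r$. The value of an element is its nominal value plus an offset. Offsets are zero except in these cases.

- For $j\le r$, one *special* element of $J_j$ has offset $(p+1)w_j$.
- In $I_j$, there are $5W+w_j-s_j+s_{j-1}$ offsets $p+1$ and $5W$ offsets $-(p+1)$.
- For $j\ge1$, each of $I'_j$ and $J'_j$ has $5W$ offsets $p$ and $5W$ offsets $-p$.
- There is one more offset $p$ in $J'_1$, and one more offset $-p$ in $J'_r$.

**The scales.** Let $E$ be the sum of the absolute offsets, and put $a=100E$ and $b=100(ma)^2$. Let $\Omega$ be the total value of the low elements, and put $z=10\Omega$. The instance has polynomial size.

**Proposition 4.4.** This 3-Bins instance is solvable if and only if the Window instance is.

The shared clusters form a loop $J\to I\to J'\to I'\to J$, and one turn shifts the index by $L$. The gap between $a$ and $b$ forces every solution to divide the clusters as the template does. What remains is the choice of offsets, and the loop turns that choice into the window inequalities.

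### 4.3 From Bins to Components

**Proposition 4.5.** Fix $c$. A $c$-Bins instance can be transformed in polynomial time into a degree sequence with two properties. No realization has more than $c$ components. Some realization has $c$ components if and only if the instance is solvable.

Adding $c-3$ bins of size zero to the instance of Section 4.2 gives Theorem 4.1.

## 5 Prescribing Two Components

> **Theorem 5.1.** For a degree sequence of length $n$, one can decide in time $2^{2^{O(\sqrt{\log n})}}$ whether it has a disconnected realization, and whether it has one with exactly two components.

This bound stays $2^{n^{o(1)}}$ when $n$ is replaced by a polynomial in $n$. Hence:

**Corollary 5.2.** Under ETH, recognizing forcibly connected sequences is not coNP-hard. Realization with exactly $c$ components is then NP-complete if and only if $c\ge3$.

The proofs are in Appendix D.

### 5.1 Certificates as Lattice Paths

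We may assume that all degrees lie in $[0,n-1]$. A disconnected realization exists exactly when the degrees have a **split** into two nonempty graphic multisets $A,B$. For a multiset $X$ with members $x_1\ge x_2\ge\cdots$, define
$$x_k^*=\#\{i:x_i\ge k\},\qquad \rho_X(y)=\sum_i\max(x_i-y,0),$$
$$g_X(k)=\sum_i\min(x_i,k)=\rho_X(0)-\rho_X(k),$$
$$f_X(k,y)=k(y+1)+\rho_X(y)-g_X(k).$$
Let $h_X$ be the largest $k\ge0$ with $x^*_k\ge k$.

**Lemma 5.3.** $X$ is graphic if and only if its sum is even and, for every $1\le k\le h_X$, some $y$ has $f_X(k,y)\le0$. In that case every $y$ between $x_k$ and $x_k^*-1$, inclusive, has this property.

We choose these certificates so that they change rarely. Let $\mathrm{lo}(k)\le\mathrm{hi}(k)$ be the two numbers $x_k$ and $\max(x_k^*-1,h_X)$. Both are nonincreasing in $k$. Put $y_X(0)=n$, and for $1\le k\le h_X$ put
$$y_X(k)=\begin{cases}y_X(k-1)&\text{if }y_X(k-1)\le \mathrm{hi}(k),\\ \mathrm{lo}(k)&\text{otherwise.}\end{cases}$$
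In the second case we call $k$ a **drop**. Always $\mathrm{lo}(k)\le y_X(k)\le\mathrm{hi}(k)$, so $f_X(k,y_X(k))\le0$.

Name the parts of a split so that $H=h_A\ge K=h_B$. The lattice path $\Gamma_X$ starts at $(0,n)$. For $k=1,\dots,h_X$, it moves right to $(k,y_X(k-1))$ and then down to $(k,y_X(k))$. It continues down to $(h_X,h_X)$, and then straight to $(H,K)$.

The **index tape** is a path with nodes $0,1,\dots,H$. The **value tape** is a separate path with nodes $n,n-1,\dots,K$. The words "earlier" and "later" refer to these orders. The **certificate graph** consists of the two tapes, with an edge from index $k$ to value $y$ for every point $(k,y)\in\Gamma_A\cup\Gamma_B$.

### 5.2 Some Split Has Small Pathwidth

"Tape $t$" means the index tape for even $t$ and the value tape for odd $t$.

**Definition 5.4.** Let $X_0,X_1,X_2,\dots$ alternate between $A$ and $B$, starting with either. A **$(C,T)$-grid** consists of nodes $z_{c,t}$ on tape $t$, for $0\le c\le C$ and $0\le t\le T$, such that, whenever the subscripts are in range:

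1. $z_{c,t}$ is strictly earlier than $z_{c+1,t}$;
2. $z_{C,t}$ is no later than $z_{0,t+2}$;
3. $z_{c,t}$ and $z_{c,t+1}$ form a point of $\Gamma_{X_t}$.

**Lemma 5.5.** Let $T\ge2$ be even. A certificate graph with no $(C,T)$-grid has pathwidth $O(CT)$.

**Lemma 5.6.** There are $C=2^{O(\sqrt{\log n})}$ and an even $T=O(\sqrt{\log n})$ such that, if a split exists, some split has both properties below.

1. Among the degrees strictly between $K$ and $H$ of each parity, no member of $A$ is smaller than a member of $B$.
2. Its certificate graph has no $(C,T)$-grid.

A large grid would let the two parts trade degrees while keeping every certificate valid. An extremal split allows no such trade. A dynamic program then finds a split without knowing its certificate graph in advance.

## 6 Conclusion

Exact compliance with a degree-based PD is NP-hard as soon as two components can be alive together. With only degrees and Betti numbers prescribed, it is NP-hard from three components on, and under ETH no earlier. The worst-case difficulty of exact generation therefore belongs to the problem itself, whichever generator is used.

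# Appendix

## A Limitations and Future Directions

We leave open whether forcible connectedness can be tested in polynomial time. Our hardness results concern the worst case, and they do not explain the solver times on any particular benchmark. We treat only the degree filtration.

## B Proofs in Section 3

**Proof of Theorem 3.1.** Let $n_k$ be the size of the class of degree $k$, let $k_0$ be the least degree, and put $m_k=e_k-e_{k-1}$. The bar must be $(k_0,\infty)$, and it says that every nonempty $G_k$ is connected.

For $j\le k$, let $J_{jk}\ge0$ count the edges between classes $j$ and $k$. Any realization satisfies
$$\sum_{j\le k}J_{jk}=m_k,\qquad\sum_{l\ge k}J_{kl}=kn_k-m_k,\qquad J_{jk}\le n_jn_k,\qquad J_{kk}\le\tbinom{n_k}2 .$$
Connectivity requires $m_{k_0}\ge n_{k_0}-1$. For each later nonempty class it requires $m_k\ge n_k$ and $J_{kk}\le m_k-1$. These conditions form a transportation problem with capacities, so we can find an integer solution in polynomial time if one exists.

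Given a solution, put on class $k$ a graph with $J_{kk}$ edges, degrees differing by at most one, and $\max(1,n_k-J_{kk})$ components. Depending on $J_{kk}$, this is a matching, a union of nontrivial paths, or a connected near-regular graph. Order the class by nondecreasing internal degree, with one vertex of each component listed first. This is possible in all three cases.

Deal the remaining edge ends to the vertices cyclically in this order, grouped by increasing target class. Every vertex then has degree $k$. For $k>k_0$, there are $m_k-J_{kk}\ge\max(1,n_k-J_{kk})$ downward ends, so each component receives one.

Between two classes, the required degrees differ by at most one on each side, and their sum is at most $n_jn_k$. Gale–Ryser realizes them. Every nonempty $G_k$ is now connected and has $e_k$ edges. ∎

**Proof of Theorem 3.2.**

*Step 1: balanced sets.* Take a positive 1-in-3 formula and add one new variable to all its clauses. The original formula is satisfiable if and only if some assignment makes exactly two variables true in every enlarged clause. Indeed, such an assignment can be complemented so that the new variable is true.

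Create a positive and a negative *item* for each occurrence of a variable in a clause. Let $\mu$ be the number of items. We partition the items into weighted groups in two ways.

1. Group by variable. If the variable occurs $r$ times, its positive items have weight 1, one negative item has weight $r$, and the others have weight 0.
2. Group by clause and sign, with all weights 0.

A set of items is *balanced* if it contains half the items and half the weight of every group. In a group of the first kind, such a set contains exactly the positive items or exactly the negative ones. So a balanced set exists if and only if the formula is satisfiable.

*Step 2: pools.* Consider one partition $g_1,\dots,g_q$ and an integer $Y>\mu^2+2$. Put $\omega(v)=Y(\mu+1+\mathrm{weight}(v))$. Every group has even size, and even total weight at most $\mu$. So a subset of $g_j$ has $\omega$-sum $\omega(g_j)/2$ exactly when it has half the items and half the weight.

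A *pool* has layers $\Lambda_j$ of size $\omega(g_j)/2$, together with padding vertices. A vertex of $\Lambda_j$ has $1+\sum_{i>j}|g_i|/2$ *stubs*, and padding vertices have none. Put $y_j=\sum_{i<j}|\Lambda_i|$, and give $v\in g_j$ the *demand* $\mathrm{dem}(v)=y_j+\omega(v)$. Then
$$\mathrm{stubs}(\Lambda_j\cup\dots\cup\Lambda_q)=\tfrac12\sum_{v\in g_j\cup\dots\cup g_q}(\mathrm{dem}(v)-y_j).\tag{1}$$
A balanced set can be attached to a pool so that all stubs and demands are met. Join each of its items $v\in g_j$ to all earlier layers, and to its own $\omega(v)$ vertices of $\Lambda_j$.

*Step 3: the target.* Take two pools $\Pi_1,\Pi_2$ for the first partition, with $Y=\mu^2+3$. If each has $\sigma$ stubs, pad them to sizes $4\sigma$ and $8\sigma$. Take two pools $\Pi_3,\Pi_4$ for the second partition, with $Y=16\sigma$. If each has $\sigma'$ stubs, pad them to sizes $4\sigma'$ and $8\sigma'$.

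Make each pool a clique minus one edge inside its last layer. The two ends of that edge have one stub each, so they have the same degree as the padding. An item with demands $\alpha(v)$ and $\beta(v)$ in the two partitions has degree $\alpha(v)+\beta(v)$.

We have $\alpha\le\sigma$ and $16\sigma\le\beta\le\sigma'$, and each pool vertex has at most $\mu<\sigma$ stubs. So the degrees increase strictly in the order $\Pi_1$, $\Pi_2$, items, $\Pi_3$, $\Pi_4$.

The item degrees are distinct. Between different groups of the second partition, $\beta$ differs by at least $16\sigma$. Within such a group, $\beta$ is constant and the variables are distinct, so the values $\alpha(v)\in(y_j,y_{j+1}]$ are distinct.

Given a balanced set, attach it to $\Pi_1$ and $\Pi_3$, and attach its complement to $\Pi_2$ and $\Pi_4$. The vertices of least degree in each pool induce a connected graph, and in $\Pi_3$ and $\Pi_4$ they have an item as a neighbour. So the only bars are $(4\sigma-1,\infty)$ and $(8\sigma-1,\infty)$.

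The degrees and the numbers $e_k$ of this graph depend only on the pools, stubs and demands. We can therefore compute the target PD without knowing whether a balanced set exists.

*Step 4: the converse.* Let $G$ realize the target. By Remark 2.2, the numbers of edges leaving the sets of vertices below $\Pi_1,\dots,\Pi_4$ are $0,\sigma,2\sigma',\sigma'$. At least $\binom{|\Pi_i|}2-1$ edges enter the filtration with $\Pi_i$. Hence fewer than $|\Pi_i|-1$ pairs inside $\Pi_i$ are nonadjacent, and each pool is connected.

By the bars, $G$ has two components, one containing $\Pi_1$ and the other $\Pi_2$. Each of these pools has a vertex of degree at least its size, so it has an outside neighbour. Every item has degree above $12\sigma+\mu$, so it has a neighbour in $\Pi_3\cup\Pi_4$. Thus each component contains one of $\Pi_3$ and $\Pi_4$.

It follows that $\Pi_1,\Pi_2$ have no edges to vertices below them, and $\Pi_3,\Pi_4$ have none to vertices above them. The PD then determines the number of edges inside each pool, so each misses exactly one edge. Any subset of a pool therefore sends at most its number of stubs plus 2 edges to the items.

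Since its degree is unique, an item $v$ has exactly $\alpha(v)$ lower and $\beta(v)$ higher neighbours. At most $\mu$ of them are items. Let $A$ be the set of items in one component, and fix one of the partitions. Counting edges from $A$ to the pool vertices outside the first $j-1$ layers gives
$$\sum_{v\in A\cap(g_j\cup\dots\cup g_q)}(\mathrm{dem}(v)-y_j)\le \mathrm{stubs}(\Lambda_j\cup\dots\cup\Lambda_q)+\mu^2+2 .$$
The sum and the stub count are multiples of $Y$, so the term $\mu^2+2$ can be dropped. The same bound holds for the other component, so (1) forces equality. Downward induction on $j$ gives $\omega(A\cap g_j)=\omega(g_j)/2$, and hence $|A\cap g_j|=|g_j|/2$. So $A$ is balanced. ∎

## C Proofs in Section 4

**Proof of Lemma 4.2.** Take a positive 1-in-3 formula on $\xi_1,\dots,\xi_q$, and add variables $\xi_{q+1},\dots,\xi_{4q}$. List equations $\sum_i\alpha_{t,i}\xi_i=\beta_t$ for $1\le t\le T$. The first and the last are both $\sum_i i\,\xi_i=q(4q+1)$, and the others are the clauses. Put $Y=16q^2$, which bounds every $\beta_t$ and every $\sum_i\alpha_{t,i}$.

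Let $M=3Y$, $L=4q+1$ and $r=TL$. Row $t$ consists of the weights
$$w_{(t-1)L+i}=M+\alpha_{t,i}\quad(1\le i\le4q),\qquad w_{tL}=-(2qM+\beta_t).$$
Put $s_j=0$ when $L$ divides $j$. For the other $j$, put $s_j=2LM$ if $j<L$, and $s_j=Y$ if $j>L$. The one exception is $s_{m-1}=-1$.

Given a satisfying assignment, extend it by $\xi_{q+i}=1-\xi_i$ for $i\le q$ and by $\xi_{4q+1-i}=\xi_i$ for $i\le2q$. It has $2q$ ones and satisfies all the equations. Using it in every row, with $x_{tL}=1$, solves the instance.

Conversely, let $x$ be a solution. The numbers $\sigma_{tL}$ are nonincreasing, and they start and end at 0, so all vanish. For $i\le4q$, let $\pi_t(i)$ count the ones in the first $i$ places of row $t$. The window inequalities give $M\pi_{t+1}(i)\le M\pi_t(i)+2Y$, so $\pi_{t+1}(i)\le\pi_t(i)$.

The bound $s_{m-1}=-1$ gives $\pi_T(4q)\ge1$. So every row uses a positive weight, and must also use its negative weight. Hence row $t$ has $\pi_t(4q)=2q$ and satisfies equation $t$. The first and last equations now give $\sum_i\pi_1(i)=\sum_i\pi_T(i)$. So all rows are equal, and their common value satisfies every clause. ∎

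**Proof of Lemma 4.3.** For each $j<q$, add a matching of size $\eta_j\le E$ between $T_j$ and $S_{j+1}$. The degree changes still needed have equal sums on $S_j$ and $T_j$, and total absolute value at most $3E$ on each block. It remains to choose the bipartite graph inside each block.

Put $v=|S_j|$ and $u=|T_j|$. For the original degrees and subsets of sizes $s$ and $t$, the Gale–Ryser inequality has slack $\frac12\bigl(s(u-t)+t(v-s)\bigr)$. This is at least $\min(u,v)/2\ge3E$ unless $(s,t)$ is $(0,0)$ or $(v,u)$. In those two cases the new inequality holds because the sums are equal. ∎

**Proof of Proposition 4.4.** First suppose that the clusters are divided among the bins in the numbers given by the template. Put $x_j=1$ when the special element of $J_j$ is in $R$. Write the total offsets in the first $j$ blocks of $P$ and $R$ as follows, with $\alpha_j=0$ for $j\le0$.

| | high | low |
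|---|---|---|
| $P$ | $(p+1)\alpha_j$ | $p\beta_j$ |
| $R$ | $p\gamma_j$ | $(p+1)\sigma_j$ |

Bin $Q$ has all the other offsets. The conditions $\eta_r=0$ in $P$ and $R$ say that $(p+1)\alpha_r=p\beta_r$ and $p\gamma_r=(p+1)\sigma_r$. Since $|\alpha_r|,|\sigma_r|\le13mW<p$, they are equivalent to
$$\alpha_r=\beta_r=\gamma_r=\sigma_r=0.\tag{2}$$
Given (2), the value of $\eta$ in $Q$ is zero at the last small block and at the last large block. The conditions $\eta_j\ge0$ in the three bins then become
$$\sigma_j-\alpha_{j-L}\le s_j\qquad(1\le j\le m),\tag{3}$$
$$(p+1)\alpha_j\le p\beta_j,\qquad\beta_j\le\gamma_j+1,\qquad p\gamma_j\le(p+1)\sigma_j\qquad(1\le j\le r).\tag{4}$$

If $x$ solves Window, take
$$\alpha_j=\sigma_j,\qquad \beta_j=\lceil(p+1)\sigma_j/p\rceil,\qquad\gamma_j=\lfloor(p+1)\sigma_j/p\rfloor .$$
The increments of $\alpha$ are at most $W$ in absolute value, and those of $\beta$ and $\gamma$ at most $W+2$. So the clusters contain enough offsets of each sign. Conditions (2)–(4) hold, and Lemma 4.3 makes all three bins graphic.

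Conversely, take any solution of 3-Bins, with a graph on each bin. We show below that the high and low vertices of each bin form a tight pair, and that the clusters are divided as in the template. Lemma 2.3 then gives (2)–(4). By (4), $(p+1)\alpha_j\le(p+1)\sigma_j+p$, so $\alpha_j\le\sigma_j$. With (2) and (3), this shows that $x$ solves Window.

*Step 1: bin $X$ has exactly $\ell_X$ low vertices.* Suppose it has $\ell'_X$. If it has more than $\Omega$ high vertices of value at least $y$, then one of them has no low neighbour. Hence $y-\tau_X\le N_X-1-\ell'_X$, that is,
$$\ell'_X\le\ell_X+z_X-y.\tag{5}$$
With $y=z$, this gives $\ell'_Q\le\ell_Q$ and $\ell'_R\le\ell_R$.

Put $J=J_1\cup\dots\cup J_m$. The $ma+b+rb$ elements of $J\cup J'_0$ are too small for $P$. So at least $ma+b$ of them are in $Q$.

Since $|F'|=z+1-ma>3\Omega$, some bin has more than $\Omega$ elements of $F'$. They are too large for $R$. In $Q$, (5) would give $\ell'_Q\le ma$. So that bin is $P$, and (5) gives $\ell'_P\le\ell_P$. The totals agree, so $\ell'_X=\ell_X$ for all $X$.

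Apply Lemma 2.3 to the high and low vertices of each bin, and add the three inequalities. The total high offset equals the total low offset, so the sum is an equality, as it is in the template. Thus all three pairs are tight. In particular, all high values in $P$ are at least $z'$.

Call the elements of $F'\cup I_1\cup\dots\cup I_m$ *top* elements. None is in $R$, so exactly $ma$ are in $Q$. The clusters $I'_0$ and $I_1,\dots,I_L$ fit in neither $P$ nor $R$, so they lie in $Q$.

*Step 2: all low vertices of $R$ lie in $J$.* Otherwise $Q$ has at least $ma+1$ elements of $J$. In $Q$, let $S$ consist of the top elements and $I'_0$, and let $T$ consist of the $ma+b$ smallest elements.

Compare $(S,T)$ with the tight pair of the same sizes in the template. The sum $d(S)$ is smaller by at most $(ma)^2$. The sum $d(T)$ is smaller by at least $b/2-(ma)^2$. This contradicts Lemma 2.3.

So $Q$ has exactly $ma$ elements of $J$, and all of $J'_0$. For $j\ge1$, the cluster $I'_j$ is shared only by $Q$ and $R$, and $J'_j$ only by $Q$ and $P$.

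*Step 3: an inequality for each block.* Fix a block of bin $X$. Let $(S^\circ,T^\circ)$ be the tight pair of the template that ends with this block. Put $y=\tau_X+N_X-1-|T^\circ|$ and $k=\tau_X+|S^\circ|$. In the solution, let $S$ and $T$ be the elements of $X$ with value above $y$ and below $k$, respectively. Lemma 2.3 rearranges to
$$\sum_S(\mathrm{value}-y)+\sum_T(k-\mathrm{value})+(|S|-|S^\circ|)(|T|-|T^\circ|)\le|S^\circ||T^\circ| .$$
The template, with nominal values, attains equality. Let $U$ and $V$ be the amounts by which the two sums exceed their template values. Then
$$U+V+(|S|-|S^\circ|)(|T|-|T^\circ|)\le0.\tag{6}$$
No offset moves an element across $y$ or $k$, because $E<a/2$.

*Step 4: the clusters $I'_j$ and $J'_j$.* We use induction on $j\ge1$. Suppose the earlier ones are divided as in the template. Suppose $Q$ has $\delta$ more elements of $I'_j$, and $\delta'$ more of $J'_j$, than in the template.

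Apply (6) to block $j$ of $P$. Here $|T|-|T^\circ|=-\delta'$ and $V\ge-\delta'b/2-E$. In both the solution and the template, $P$ holds all but $ma$ top elements. So $\bigl||S|-|S^\circ|\bigr|\le ma$ and $|U|\le(ma)^2+E$. Therefore
$$-\delta'b/2-ma|\delta'|\le(ma)^2+2E,$$
which forces $\delta'\ge0$. Since $R$ holds all but $ma$ elements of $J$, block $j$ of $R$ gives $\delta\ge0$ in the same way.

Now $\delta\delta'\ge0$, so large block $j$ of $Q$ gives $(\delta+\delta')b/2\le2(ma)^2+2E$. Hence $\delta=\delta'=0$.

*Step 5: the clusters $I_j$ and $J_j$.* Use induction again, with $\delta$ and $\delta'$ now the excesses of $Q$ in $I_j$ and $J_j$.

If $j\le L$, then $\delta=0$ by Step 1. Otherwise apply (6) to block $j-L$ of $P$. The product term vanishes by Step 4, so $-\delta a/2\le2E$ and $\delta\ge0$.

If $j\le r$, block $j$ of $R$ gives $\delta'\ge0$ in the same way. If $j>r$, all low vertices of $R$ are already accounted for, so $\delta'=0$.

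Small block $j$ of $Q$ now gives $(\delta+\delta')a/2\le2E$, so $\delta=\delta'=0$. The division of the fillers follows from Step 1. ∎

**Proof of Proposition 4.5.** Number the bins $1,\dots,c$. Let $W\ge1$ bound all values and all $\tau_i+N_i$. Put
$$u_i=4^{c-i+1}W,\qquad B=c(u_1+W),\qquad v_i=4^{c-i+1}B,$$
$$D=10cv_1,\qquad M_i=D+\tau_i+N_i+u_i .$$
Each element becomes a vertex of degree $D$ plus its value. For each $i$, add a gadget with three parts:

- a set $U_i$ of $D+\tau_i-v_i$ vertices of degree $M_i-1$;
- a set $S_i$ of $v_i$ vertices of degree $M_i-1-u_i/2$;
- a set $T_i$ of $u_i$ vertices of degree $D+\tau_i-v_i/2$.

Given a solution, make $U_i\cup S_i$ a clique and join it completely to the graph on bin $i$. Join $T_i$ completely to $U_i$, and join it to $S_i$ biregularly with density one half. This gives a realization with $c$ components. In component $i$, the pair $(U_i\cup S_i,T_i)$ is tight.

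Conversely, every component of any realization has more than $D-v_1$ vertices. The total number of vertices is
$$\sum_i M_i\le cD+B<(c+1)(D-v_1).\tag{7}$$
So there are at most $c$ components. Suppose there are $c$, of sizes $n_1\ge\dots\ge n_c$.

The $M_i$ are decreasing. If $n_j<M_j$, then $U_1,\dots,U_j$ all lie in the first $j-1$ components. Together with the other $c-j+1$ components, this contradicts (7). So $n_j\ge M_j$ for all $j$, and equality follows from the total.

The degrees in $U_i\cup S_i$ are at least $M_{i+1}$ for $i<c$, so these vertices lie in components $1,\dots,i$. Thus the first $j-1$ components contain $U_i\cup S_i$ for all $i<j$, and have room for at most $B$ other vertices.

Hence component $j$ contains at least $D-v_j-B$ vertices of $U_j$, each adjacent to the rest of that component. For $i<j$, the degree in $T_i$ is at most $D+W-2v_j<D-v_j-B$. So $T_i$ also lies in components $1,\dots,i$.

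We now use induction on $i$. Suppose each earlier component contains only its own gadget and elements. Then gadget $i$ lies in component $i$. The degrees and sizes make $(U_i\cup S_i,T_i)$ tight there.

So the other $N_i$ vertices of component $i$ are adjacent to all of $U_i\cup S_i$ and none of $T_i$. Their degrees lie in $[D,D+W-1]$, which contains no gadget degree. They are therefore elements, and they induce a graph whose degrees are their values minus $\tau_i$. ∎

## D Proofs in Section 5

**Proof of Lemma 5.3.** Write $h=h_X$. The sum of the $k$ largest members is at most $ky+\rho_X(y)$, with equality at $y=x_k$. So for $k\le h$, the existence of $y$ with $f_X(k,y)\le0$ is exactly the $k$-th Erdős–Gallai inequality. For $k>h$, the slack of the $k$-th inequality exceeds the previous slack by $2(k-1-x_k)\ge0$. This proves the first claim.

Now let $X$ be graphic, and put $y=x_k^*-1$. Since
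$$f_X(l,y)-f_X(l-1,y)=x^*_k-x^*_l,$$
the function $f_X(\cdot,y)$ is smallest at $k$.

Put $l=x^*_{y+1}$, and note that $y+1\ge h$. If $y+1>h$, then $l\le h$. If $y+1=h$, then $l=x_h^*\le x_k^*=h$. In both cases $ly+\rho_X(y)$ is the sum of the $l$ largest members, so $f_X(k,y)\le f_X(l,y)\le0$. Convexity of $f_X(k,\cdot)$ finishes the proof. ∎

**Proof of Lemma 5.5.** A common point of the two lattice paths is a pair of nodes that separates the certificate graph. So it suffices to treat the part between two consecutive common points. We can then add its end nodes to all its bags and concatenate the decompositions.

A single common step is trivial. Otherwise, let $\Gamma_0$ be the path that first moves along the value tape, and let $\Gamma_1$ be the other. Read these subscripts modulo 2.

*Layers.* For a node $v$ on tape $t$, let $\varphi(v)$ be its last partner on $\Gamma_t$. This map is monotone. Since the paths meet only at their ends, the following holds. If $v'$ is a partner of $v$ on $\Gamma_t$, then $\varphi(v')$ is strictly later than $v$, unless $v,v'$ form the final point.

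Let $e_{-2}=e_0$ and $e_{-1}$ be the first nodes of the two tapes, and put $e_{t+1}=\varphi(e_t)$ for $t\ge0$. This sequence reaches the ends of the tapes. *Layer $t$* is the interval from $e_t$ to $e_{t+2}$. For now, treat the layers as disjoint by duplicating their endpoints. The two paths are cut into monotone pieces, one joining each pair of consecutive layers.

*Any $s$ consecutive layers have pathwidth at most $s$.* Keep one current node in each layer, starting with the nodes $e_t$, so that consecutive current nodes form a point of their piece. The next step of an unfinished piece advances one of its two layers.

Start at an unfinished layer. If an adjacent piece would next advance the neighbouring layer, move to that layer. This walk never turns back. It stops at a layer that all its adjacent pieces would advance, and we advance it. Repeat until all layers are finished. The unions of consecutive tuples of current nodes are the bags.

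*Small separators.* Fix an even $t\ge0$. If $\varphi^T$ took more than $C$ values on layer $t$, then $C+1$ orbits with distinct images would form a $(C,T)$-grid. So the fibres of $\varphi^T$ cut layer $t$ into at most $C$ intervals $[l_i,r_i]$.

Let $V_t$ consist of all layers before $t$, together with the intervals $[\varphi^j(l_i),\varphi^j(r_i)]$ in layer $t+j$ for $0\le j\le T$. Let $\Sigma_t$ be the set of endpoints of these intervals. Then $|\Sigma_t|\le2C(T+1)$.

For $j=T$ the intervals are single nodes. For $j<T$, monotonicity of the pieces puts all neighbours of an interior node in $V_t$. So every edge leaving $V_t$ starts in $\Sigma_t$.

*Assembly.* Use the multiples of $T+2$ as values of $t$. For consecutive ones $t<t'$, the set $(V_{t'}\setminus V_t)\cup\Sigma_t$ lies in $O(T)$ layers. Take its decomposition from above, and add $\Sigma_t\cup\Sigma_{t'}$ to every bag. Also add all endpoints of these layers, which accounts for the duplication. Treat $V_0$ in the same way, and concatenate. The width is $O(CT)$. ∎

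**Lemma D.1 (equal sums [13]).** Take $q$ integers in $[1,p]$ and $p$ integers in $[1,q]$. Then the two lists have nonempty sublists with equal sums.

*Proof.* By symmetry, suppose the total of the first list is at most that of the second. For each of its $q+1$ prefix sums, take the least prefix sum of the second list that is at least as large. The differences lie in $[0,q-1]$, so two of them agree. Subtracting gives the sublists. ∎

**Proof of Lemma 5.6.** Fix a pair $(H,K)$ attained by some split. Among the splits with this pair, maximize
$$\Psi=\sum_{k=1}^K(a_k^*-b_k^*)^2,$$
and subject to that, maximize the sum of $A$.

For (1), suppose that $v\in A$ and $v'\in B$ have the same parity and $K<v<v'<H$. Exchanging them preserves $H$, $K$, $\Psi$ and the parities of the sums. It does not increase any $f_X(k,y_X(k))$. So it gives a split with a larger sum of $A$, a contradiction.

For (2), put
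$$\lambda=2\lceil\sqrt{\log n}\,\rceil,\qquad\Lambda=2^{\lambda/2},\qquad T=2\lambda+4,$$
$$G=4\Lambda T\lceil1+\log n\rceil^2,\qquad C'=6^\lambda G+2,\qquad C=4C'+1 .$$
Note that $\Lambda^\lambda\ge n^2$. Suppose that a $(C,T)$-grid exists. We will find a split with larger $\Psi$.

*Step 1: cells and markers.* Discard the grid nodes with $c=C$. The last segment of $\Gamma_X$, from $(h_X,h_X)$ on, is straight. So every remaining grid point $(k,y)$ on $\Gamma_X$ has $k\le h_X\le y$. For $0<t<T$, the nodes $z_{c,t}$ lie on both paths. They are therefore at most $K$ for even $t$, and at least $H$ for odd $t$.

Take five consecutive grid points $p_0,\dots,p_4$ on $\Gamma_X$. Between $p_1$ and $p_2$ there is a vertical step at some index $k$. This index lies strictly between those of $p_0$ and $p_3$, so it is a drop, and its whole vertical segment lies between $p_0$ and $p_3$. By the definition of a drop, both $x_k$ and $x_k^*-1$ then lie strictly between the values of $p_4$ and $p_0$. We call $k$ a *marker*.

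Keep every fourth $c$, and renumber these as $0,\dots,C'$. Two consecutive values of $c$ bound a *cell*. A range $U$ of consecutive cells spans an open interval $U^t$ between grid nodes at level $t$. Let $l_t(U)\in[1,n]$ be its length.

*Step 2: lengths give members.* Let $U$ consist of three consecutive nonempty ranges $U_1,U_2,U_3$. Let the path of $X$ join levels $t$ and $t'=t\pm1$. We claim that $X$ has at least $l_{t'}(U_2)$ members in $U^t$.

Choose markers $k$ in $U_1$ and $k'$ in $U_3$. If $t$ is even, take the $x_k^*-x_{k'}^*$ members with values in $[k,k')$. If $t$ is odd, take $x_k,\dots,x_{k'}$. This proves the claim.

Now cut $U$ into six ranges $U_1,\dots,U_6$ with equally many cells. A *swap at level $t$* exchanges a member of $X_{t-1}$ in $(U_1\cup U_2\cup U_3)^t$ with a member of $X_t$ in $(U_4\cup U_5\cup U_6)^t$. For either parity of $t$, it increases the sum of $X_1$ by a *gain* in $[1,l_t(U)]$. By the claim, the number of disjoint swaps available is at least
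$$\min\{l_{t-1}(U_2),\ l_{t+1}(U_5)\}.$$

*Step 3: descent.* Call $(U,t)$ *good* if
$$l_{t-1}(U_2),\ l_{t+1}(U_5)\ \ge\ l_{t+1}(U)/\Lambda\qquad\text{and}\qquad l_t(U_2),\ l_{t+2}(U_5)\ \ge\ l_t(U)/\Lambda .$$
Define its *area* as $l_t(U)\,l_{t+1}(U)\in[1,n^2]$. If one of the four inequalities fails, pass to $(U_2,t-1)$, $(U_5,t)$, $(U_2,t)$ or $(U_5,t+1)$, respectively. In each case the area falls by a factor greater than $\Lambda$.

Start with a range of $6^\lambda$ cells and $t=\lambda+1$. Since $\Lambda^\lambda\ge n^2$, we reach a good pair in fewer than $\lambda$ steps. It has $1\le t\le T-2$.

*Step 4: equal gains.* Leave the first and last cells unused. Apply Step 3 to $G$ disjoint ranges of the other cells. By pigeonhole, $4\Lambda$ of the resulting good pairs have the same $t$, the same $i=\lfloor\log l_t\rfloor$, and the same $j=\lfloor\log l_{t+1}\rfloor$. Let $c_0$ separate the first $2\Lambda$ of them from the last $2\Lambda$.

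The last $2\Lambda$ provide at least $2^{j+1}$ swaps at level $t$, with gains at most $2^{i+1}$. The first $2\Lambda$ provide at least $2^{i+1}$ swaps at level $t+1$, with gains at most $2^{j+1}$. By Lemma D.1, we can perform swaps with the same total gain $\Delta>0$ at each of the two levels.

*Step 5: the result is a split.* Each swap involves two values below $K$ or two values above $H$. So $H$, $K$ and the sizes of the parts are unchanged. The sums change by $\pm2\Delta$ and stay even.

Define $\theta$ on the index tape as the increase of $g_{X_1}$, and on the value tape as the increase of $\rho_{X_1}$. On each tape, $\theta$ is 0 before the swaps on that tape, is $\Delta$ after them, and is monotone in between. At a point of $\Gamma_{X_s}$, the change in $f_{X_s}$ is
$$\theta(\text{its node on tape }s)-\theta(\text{its node on tape }s+1).\tag{8}$$

The path $\Gamma_{X_t}$ passes through the point formed by $z_{c_0,t}$ and $z_{c_0,t+1}$. Up to this point, the first term of (8) is 0. From this point on, the second term is $\Delta$. The same holds for $\Gamma_{X_{t+1}}$ and the point formed by $z_{0,t+1}$ and $z_{0,t+2}$, by condition 2 of Definition 5.4.

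So (8) is never positive, and all certificates remain valid. By Lemma 5.3, both parts are still graphic.

*Step 6: $\Psi$ increases.* Let $s$ be the even one of $t$ and $t+1$. Only the swaps at level $s$ affect $\Psi$. For certain $k$ between the first and last cells at level $s$, they raise $x_k^*$ for $X_1$ and lower it for $X_0$.

Before the swaps, the marker in the last cell shows that $X_1$ has $x_k^*-1>z_{C',s-1}$ at these $k$. The marker in the first cell shows that $X_0$ has $x_k^*-1<z_{0,s+1}$. As numbers, $z_{0,s+1}\le z_{C',s-1}$. So the swaps widen positive differences, and $\Psi$ strictly increases. This is the required contradiction. ∎

**Proof of Theorem 5.1.** *Labels.* Describe $A$ by the labels $(a_v^*,\rho_A(v))$ for $0\le v\le n$. Integer labels describe a submultiset of the degrees exactly when the label of $n$ is $(0,0)$ and, for every $v<n$,
$$0\le a_v^*-a_{v+1}^*\le\text{multiplicity of }v,\qquad\rho_A(v)=\rho_A(v+1)+a_{v+1}^* .$$
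The labels of $B$ follow by subtraction.

Guess $H$, $K$, the label of $0$, and the labels of $K,\dots,H$. By Lemma 5.6(1), polynomially many guesses suffice. Require that both parts are nonempty and have even sums. Require also that $a^*_{H+1}\le H$ and $b^*_{K+1}\le K$, so that $h_A\le H$ and $h_B\le K$.

Put the labels on the tapes, in agreement with the guess. Give each index $k\ge1$ a pointer to a value $y$ with $f_A(k,y)\le0$. For $k\le K$, give it such a pointer for $B$ as well. Each node has polynomially many choices. Each remaining constraint involves one node, two tape neighbours, or a node and its pointer target. By Lemma 5.3, any assignment satisfying all constraints gives a split.

*The dynamic program.* Let $w=2^{O(\sqrt{\log n})}$ be the pathwidth bound from Lemmas 5.5 and 5.6. A state consists of a set of *introduced* nodes and a *bag* of at most $w+1$ of them, with their labels and pointers. There are two moves.

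- **Introduce** a new node into the bag, choosing its label and pointers. Its tape neighbours and pointer targets must be in the bag or not yet introduced. All constraints within the bag must hold.
- **Forget** a node of the bag. Its tape neighbours and pointer targets must already have been introduced.

Every constraint is checked when its last node is introduced. So a run that introduces all nodes yields a split. Conversely, the split of Lemma 5.6 gives such a run, by following a path decomposition of its certificate graph.

The bag cuts the tapes into at most $w+3$ intervals, and each is either wholly introduced or untouched. So there are $n^{O(w)}$ reachable states. Searching them takes time $2^{2^{O(\sqrt{\log n})}}$.

*Exactly two components.* Start from a disconnected realization. Suppose an edge $uv$ lies on a cycle and an edge $u'v'$ lies in another component. Replacing them by $uu'$ and $vv'$ preserves the degrees and merges the two components. Repeat until two components remain.

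If the process stops earlier, the graph is a forest or has only one component containing an edge. In either case no realization has fewer components, and the answer is no. ∎
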